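# The Bayes Risk of Deep Random Networks: A Sharp Threshold at Parameters Times Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels are needed to learn a deep network with Gaussian weights. The network has $L$ hidden layers of width $m$, and hence $d_w\approx Lm^2$ parameters. It has Gaussian inputs and a smooth odd activation such as $\tanh$, and the label is the sign of its output. Let $\chi>1$ be the mean squared slope of the normalized activation. As the width and then the depth grow, the Bayes risk has a sharp threshold at
$$n_*=\tfrac14\,d_w\,L\,\log_2\chi$$
samples. Below it, no learning rule improves on random guessing. Above it, the risk is $\Theta(d_w/n)$, with constants independent of the depth. A typical deep network therefore needs more labels than it has parameters, by a factor proportional to its depth. Label noise divides the threshold by the capacity of the noise channel. The main step is a quantitative identifiability theorem, from which we compute the rate-distortion function of the network.

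## 1 Introduction

Deep networks are more complex than their parameter count suggests. With $d_w$ weights and $L$ layers, their VC dimension can reach order $d_wL$ (Bartlett et al., 1998, 2019). The networks that show this extract the binary digits of carefully designed weights. It is natural to suspect that the factor $L$ belongs to the worst case, and that order $d_w$ labels suffice to learn a typical network.

Two lines of work address the typical case. The first bounds the Bayes risk by information measures (Haussler et al., 1994; Nokleby et al., 2016; Hafez-Kolahi et al., 2021; Xu and Raginsky, 2022). Nokleby and Beirami (2021) compare the rate-distortion function of a realizable model with the information in its training set, and obtain a lower bound of order $(d_{\rm vc}/n)^{d_{\rm vc}/d_w}$. This gives the fast rate $1/n$ when $d_{\rm vc}=d_w$, provided that the classifier is sensitive to every change in its parameters. Deep networks meet neither requirement. Jeon and Van Roy (2022) give rate-distortion upper bounds for deep ReLU teachers, which under their independent-weight prior grow linearly with depth.

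The second line studies random networks whose width is proportional to the input dimension. When $n$ is proportional to the width, they behave like linear models (Cui et al., 2023; Camilli et al., 2025). The hidden weights can be learned only when $n$ is of order the width squared. That regime has been analyzed for one hidden layer with quadratic activation (Maillard et al., 2024), and by non-rigorous methods of statistical physics for more general networks (Barbier et al., 2025).

In this paper we find the learning curve in that regime. The factor $L$ turns out to be present on average, under the standard Gaussian prior, and we identify its constant. To our knowledge, this is the first lower bound for random networks that is superlinear in the number of parameters.

### 1.1 Summary of Contributions

Section 2 defines the model, and Section 3 states the threshold and the fast rate beyond it. Section 4 contains the main tool: if two typical networks agree on slightly more than half of the inputs, then their weights agree, up to relabeling of neurons, to a precision that is exponential in the distance from the output. This determines the rate-distortion function. Section 5 bounds the mutual information and proves the lower bounds. Section 6 gives a matching plug-in rule, and Section 7 draws the consequences for label noise. The identifiability theorem is proved in the appendix.

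## 2 Problem Formulation

**Notation.** Logarithms are natural unless a base is shown, and $G$ is a standard normal variable. The letters $c,C$ denote positive constants that depend only on the activation, and they may change from line to line. Any further dependence is stated or shown by a subscript.

### 2.1 Deep Random Networks

The input is $X\sim N(0,I_m)$. The weights $W_1,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{1\times m}$ have independent $N(0,1/m)$ entries. We call this prior $P_W$, and we put $d_w=Lm^2+m$. The classifier $f_W$ is defined by
$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}),\qquad F_W(x)=W_{L+1}h_L,\qquad f_W=\operatorname{sgn}F_W .$$

Throughout, $\phi$ is odd and nonlinear, has bounded first and second derivatives, and satisfies $\mathbb E\phi(G)^2=1$. Write its Hermite expansion as $\phi=\sum_{p\text{ odd}}a_p\mathrm{He}_p/\sqrt{p!}$. Then $\sum a_p^2=1$, $\sum p^2a_p^2<\infty$, and
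$$\chi:=\mathbb E\,\phi'(G)^2=\sum_p p\,a_p^2>1 .$$
This is the factor by which one layer multiplies the mean square of a small random perturbation (Poole et al., 2016).

### 2.2 Bayes Risk

The training set $Z^n$ consists of $n$ independent inputs with their labels $f_W(X_i)$. Each label is flipped independently with probability $(1-t)/2$, where $t\in(0,1]$ is the margin. The realizable case is $t=1$. The capacity of the noise channel is
$$\mathsf C(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\qquad \mathsf C(1)=\log 2,\qquad \frac{t^2}2\le\mathsf C(t)\le t^2\log2 .$$

Let $\rho(w,v)=\mathbb P_X[f_w(X)\ne f_v(X)]$, and let $\mathcal B(w,r)$ be the closed $\rho$-ball of radius $r$ about $w$. The *minimum excess risk* $\mathrm{MER}_n$ is the least probability of mispredicting $f_W(X)$ from $(Z^n,X)$, over all predictors. The *plug-in risk* $E_n\ge\mathrm{MER}_n$ is the infimum of $\mathbb E\rho(W,\widehat W)$ over estimates $\widehat W$ computed from $Z^n$.

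The *rate-distortion function* $R(D)$ is the infimum of $I(W;\widehat f)$ over random classifiers $\widehat f$, jointly distributed with $W$, whose probability of error on a fresh input is at most $D$. By data processing, $\mathrm{MER}_n\le D$ implies
$$R(D)\le I(Z^n;W).\tag{1}$$

## 3 The Learning Curve

**Theorem 1.** *For every $\delta\in(0,1/2)$ there are positive constants $L_0,A_0,c_\delta,C_\delta$, depending only on $\phi$ and $\delta$, with the following property. Fix $L\ge1$, $t\in(0,1]$ and $\alpha>0$, and put*
$$n=\lfloor\alpha m^2\rfloor,\qquad \alpha_*=\frac{L^2\log\chi}{4\,\mathsf C(t)} .$$

*(a) If $\alpha\le(1-\delta)\alpha_*$ and $L\ge L_0$, then $\liminf_{m\to\infty}\mathrm{MER}_n\ge\frac12-\delta$.*

*(b) If $\alpha\ge(1+\delta)\alpha_*$ and $\alpha t^2\ge A_0$, then for all sufficiently large $m$,*
$$c_\delta\,\frac{d_w}{nt^2}\le\mathrm{MER}_n\le E_n\le C_\delta\,\frac{d_w}{nt^2}.$$

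Part (b) applies at every depth, and its second hypothesis follows from its first when $L$ is large. At the threshold the risk thus falls from nearly $1/2$ to order $1/L$. This is an all-or-nothing transition, of the kind known for sparse estimation (Reeves et al., 2019; Niles-Weed and Zadik, 2020). Here it occurs under a Gaussian prior and is caused by depth.

### 3.1 Example: Tanh and Sinusoidal Networks

Consider a bias-free $\tanh$ network with weight variance $g^2/m$, where $g>1$. Scale the input so that the preactivations start at their stationary variance, which is the positive solution of $v=g^2\,\mathbb E\tanh^2(\sqrt v\,G)$. This is our model with $\phi(u)=g\tanh(\sqrt v\,u)/\sqrt v$, so $\chi=g^2\,\mathbb E\operatorname{sech}^4(\sqrt v\,G)$. Theorem 1 covers every $g>1$, which is the whole chaotic phase of these networks.

For $\phi(u)$ proportional to $\sin(gu)$ we have $\chi=g^2\coth g^2$. With clean labels the threshold is $\frac14L^2m^2\log_2(g^2\coth g^2)$.

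## 4 Bounding $R(D)$

Permuting the neurons of a layer does not change the classifier, so a network can be sensitive to its weights only up to a list of alternatives. The next theorem shows that a short list suffices for typical networks.

Write $w_s$ for the row of incoming weights of a hidden neuron $s$, and write $s\in l$ if $s$ lies in layer $l$. Set $\omega_s=\min\{1,m\,w_{L+1,s}^2\}$ for $s\in L$, and $\omega_s=1$ otherwise. This discounts neurons that the readout nearly ignores.

**Theorem 2 (Identifiability).** *For each $L$ there are sets $\mathcal T_m$ with $P_W(\mathcal T_m)\to1$, on which $\sum_s\log(1/\omega_s)\le2m$, with the following property. Each $w'\in\mathcal T_m$ determines a list of at most $(2Lm+1)^{Lm}$ weight arrays. Fix $\varepsilon>0$ and $0<r\le\frac12-\varepsilon$, and let $m$ be sufficiently large. Whenever $w,w'\in\mathcal T_m$ and $\rho(w,w')\le r$, some $\widehat w$ on the list of $w'$ satisfies*
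$$\sum_{l=1}^L\chi^{L-l}\,\frac1m\sum_{s\in l}\omega_s\|w_s-\widehat w_s\|^2\le C_\varepsilon r^2 .\tag{2}$$

It is well known that a random perturbation grows by the factor $\chi$ in each layer. The point of Theorem 2 is that it holds for *all* pairs of typical networks, so changes in different layers cannot be arranged to cancel. Fefferman (1994) proved exact identifiability of generic deep $\tanh$ networks by analytic continuation. We need only a weak correlation between the labels, and the constant in (2) depends on neither the width nor the depth.

Define
$$\Phi(r)=\frac{L^2}{4}\log\chi+L\log\frac{\sqrt L}{r}.$$

**Corollary 3.** *For fixed $0<r\le\frac12-\varepsilon$ and all sufficiently large $m$,*
$$\sup_{w'\in\mathcal T_m}P_W\big(\mathcal B(w',r)\cap\mathcal T_m\big)\le\exp\big(-m^2[\Phi(r)-C_\varepsilon L]\big).$$

*Proof.* Fix $\widehat w$ and condition on the readout. Multiply (2) by $Lm^2/r^2$ and apply the exponential Markov inequality, using $\mathbb Ee^{-\lambda(G-y)^2}\le\lambda^{-1/2}$. The probability of (2) is at most
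$$e^{C_\varepsilon Lm^2}\prod_{l=1}^L\prod_{s\in l}\big(L\chi^{L-l}\omega_s/r^2\big)^{-m/2}.$$
The factors $\omega_s$ contribute at most $e^{m^2}$, and the list has $e^{o(m^2)}$ members. ∎

A Gaussian test channel gives the matching bound. Let $\widetilde W$ be an independent copy of $W$, fix $0<r\le1/2$, and put
$$V_l=\sqrt{1-\sigma_l^2}\,W_l+\sigma_l\widetilde W_l,\qquad \sigma_l^2=\frac{r^2\chi^{l-L-1}}{L+1},\qquad 1\le l\le L+1 .$$

**Lemma 4.** *As $m\to\infty$:*

1. *$I(W;V)\le m^2[\Phi(r)+CL]$ eventually;*
2. *$\rho(W,V)$ converges in probability to a constant smaller than $r$;*
3. *$\limsup H(f_W(X)\mid X,V)\le Cr$;*
4. *$P_W(\mathcal B(W,r)\cap\mathcal T_m)\ge\exp(-m^2[\Phi(r)+CL])$ with probability tending to one.*

*Proof.* Each weight in layer $l$ contributes $\log(1/\sigma_l)$ to $I(W;V)$, which gives part 1.

Evaluate both networks at two independent inputs. Given the preceding layers, the quadruples of preactivations in a layer are i.i.d. Gaussian. The law of large numbers, applied layer by layer, shows that the four outputs converge in law to a Gaussian vector with unit variances. Correlations pass through $\phi$ by the map $\kappa(y)=\sum a_p^2y^p$. Since $\kappa(0)=0$, the limits at the two inputs are independent.

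At a single input, the correlations between the networks satisfy
$$y_1=\sqrt{1-\sigma_1^2},\qquad y_{l+1}=\sqrt{1-\sigma_{l+1}^2}\,\kappa(y_l).$$
Convexity gives $1-y_{l+1}\le\sigma_{l+1}^2+\chi(1-y_l)$, so $y:=y_{L+1}\ge1-r^2$. The first two moments of $\rho(W,V)$ therefore converge to those of the constant $\pi^{-1}\arccos y\le r/\sqrt2$. This proves part 2.

By lower semicontinuity of mutual information, the limit superior in part 3 is at most $H(\operatorname{sgn}G\mid G')$, where $G,G'$ are standard normals with correlation $y$. With $h_{\rm b}$ the binary entropy, this is at most
$$\frac{\sqrt{1-y^2}}{y\sqrt{2\pi}}\int_{\mathbb R} h_{\rm b}\big(\mathbb P[G\le u]\big)\,du\le Cr .$$

Finally, the information density of $(W,V)$ equals $I(W;V)+o(m^2)$ in probability, and $V\sim P_W$. Consider the event that $V\in\mathcal B(W,r)\cap\mathcal T_m$ and that this density is at most $I(W;V)+m^2$. Its conditional probability given $W$ exceeds $1/2$ with probability tending to one. A change of measure gives part 4. ∎

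**Corollary 5.** *For fixed $0<D\le1/2$ and all sufficiently large $m$,*
$$\Phi(D)-CL(1+DL)\le\frac{R(D)}{m^2}\le\Phi(D)+CL .$$

*Proof.* The upper bound follows from parts 1 and 2 of Lemma 4.

For the lower bound, let $\widehat f$ have error at most $D$, and let $W'$ be a conditionally independent copy of $W$ given $\widehat f$. Then $I(W;W')\le I(W;\widehat f)$, and $\rho=\rho(W,W')$ has mean at most $2D$.

Divide $[0,1/4)$ into finitely many intervals of length at most $D$. Partition the pairs in $\mathcal T_m^2$ according to the interval containing $\rho$, and put all remaining pairs in one further class. Data processing for this partition and Corollary 3 give
$$\frac{I(W;W')}{m^2}\ge\mathbb E\big[\Phi(\rho+D)\,\mathbb I[\rho<1/4]\big]-CL-o(1).$$
The function $\Phi$ is convex and decreasing, and $\mathbb P[\rho\ge1/4]\le8D$. So the expectation is at least $\Phi(3D)-8D\,\Phi(1/4)$, and $\Phi(1/4)\le CL^2$. ∎

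For $D\le1/L$, Corollary 5 says that
$$R(D)=\frac{d_wL}{4}\log\chi+d_w\log\frac{\sqrt L}{D}+O(d_w).$$
The first term produces the threshold, and the second produces the fast rate.

## 5 Bounding $I(Z^n;W)$

The same test channel bounds the information in the training set, with no reference to VC dimension. For the rest of the main text, put
$$A=\alpha t^2,\qquad r=L/A .$$
Under the hypotheses of Theorem 1(b) we have $A\ge cL^2$. Hence $rL\le C$ and $r\le C/\sqrt{A_0}$, so we may take $r$ as small as we wish.

**Lemma 6.** *If $r\le1/2$, then $I(Z^n;W)\le m^2[\Phi(r)+CL]$ for all sufficiently large $m$.*

*Proof.* Let $Y=f_W(X)$, and let $\widetilde Y$ be its noisy version. The samples are independent given $W$, so
$$I(Z^n;W)\le I(W;V)+n\,I(Y;\widetilde Y\mid X,V).$$
A binary symmetric channel with margin $t$ contracts mutual information by the factor $t^2$ (Ahlswede and Gács, 1976). Thus the last term is at most $nt^2H(Y\mid X,V)\le Cnt^2r\le CLm^2$. ∎

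*Proof of the lower bound in Theorem 1(b).* Suppose that $\mathrm{MER}_n\le\eta r$ for infinitely many $m$, where $0<\eta\le1$. By (1), Corollary 5 and Lemma 6,
$$\Phi(\eta r)-CL(1+rL)\le\Phi(r)+CL .$$
Since $rL\le C$, this forces $\log(1/\eta)\le C$. Finally, $d_w/(nt^2)\to r$. ∎

*Proof of Theorem 1(a).* Let $\Lambda(v)$ be the likelihood ratio of the training labels under $v$ against fair coins, and let $\bar\Lambda=\int\Lambda\,dP_W$. Then $n^{-1}\log\Lambda(W)\to\mathsf C(t)$ in probability.

Let $W'$ be drawn from the posterior. The triple $(W,W',Z^n)$ has density $\Lambda(w)\Lambda(w')/\bar\Lambda$ with respect to the law under which $W$, $W'$ and the coin-labeled sample are independent. Restrict to the event $\Lambda(w)\le e^{n\mathsf C(t)+m^2}$, and integrate over $w$ first. With $\varepsilon=2\delta^2$, Corollary 3 gives
$$\mathbb P\big[\rho(W,W')\le\tfrac12-\varepsilon\big]\le\exp\Big(m^2\Big[\alpha\mathsf C(t)-\frac{L^2}4\log\chi+C_\varepsilon L\Big]\Big)+o(1).$$
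For $L\ge L_0$ the right side tends to zero.

Let $\bar f=\mathbb E[f_W(X)\mid X,Z^n]$. Then $\mathbb E\rho(W,W')=\frac12(1-\mathbb E\bar f^2)$, so $\limsup\mathbb E\bar f^2\le2\varepsilon$. Since $\mathrm{MER}_n=\frac12(1-\mathbb E|\bar f|)$, the claim follows from the Cauchy–Schwarz inequality. ∎

## 6 Plug-in Classifiers Attain the Bound

It remains to give a rule that succeeds just above the threshold. We split the prior into shells of equal error, as do Haussler et al. (1996).

*Proof of the upper bound in Theorem 1(b).* Let $p=(1-t)/2$, and let $\mathrm{err}(v)$ be the number of training errors of $f_v$. Draw $\widehat W$ from $P_W$ conditioned on
$$\mathcal C=\{v\in\mathcal T_m:\ \mathrm{err}(v)\le n(p+2tr)\}.$$
If this set is null, output any network.

Fix $W=w\in\mathcal T_m$ satisfying part 4 of Lemma 4. Then $\mathrm{err}(v)$ is binomial with parameter $p+t\rho(w,v)$. Each $v\in\mathcal B(w,r)\cap\mathcal T_m$ belongs to $\mathcal C$ with probability tending uniformly to one. By Markov's inequality, with probability tending to one,
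$$P_W(\mathcal C)\ge\exp\big(-m^2[\Phi(r)+CL]\big).\tag{3}$$
We show that the part of $\mathcal C$ outside $\mathcal B(w,C_\delta r)$ has exponentially smaller mass.

*Distant networks.* If $\rho(w,v)>\frac12-\varepsilon$, with $\varepsilon$ and $r$ small, the Chernoff bound gives
$$-\frac1n\log\mathbb P[v\in\mathcal C]\ge\mathrm{kl}\Big(\frac{1-t(1-4r)}2\,\Big\|\,\frac{1-2\varepsilon t}2\Big)\ge\mathsf C\big(t(1-4r)\big)-2\varepsilon t^2 ,$$
where $\mathrm{kl}$ is the binary relative entropy. The power series for $\mathsf C$ shows that
$$\mathsf C(t)-\mathsf C(t(1-4r))\le t^2\,[\mathsf C(1)-\mathsf C(1-4r)].$$
We can therefore choose $\varepsilon$ and $A_0$, independently of $t$, so that $\mathbb P[v\in\mathcal C]\le e^{-(1-\delta/4)n\mathsf C(t)}$. Because $\alpha_*\le(1-\delta/2)\alpha$,
$$(1-\delta/4)\,\alpha\mathsf C(t)-\Phi(r)-CL\ge\delta A/8-L\log A-CL .$$
This is positive when $A_0$ is large, since $L\le C\sqrt A$. So the expected mass of distant networks in $\mathcal C$ is exponentially smaller than (3).

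*Intermediate networks.* Consider the shell $jr<\rho(w,v)\le\min\{(j+1)r,\frac12-\varepsilon\}$. With probability tending to one, $\mathrm{err}(w)\ge n(p-tr)$. On that event, $v\in\mathcal C$ requires $\mathrm{err}(v)-\mathrm{err}(w)\le3ntr$. Since $\cosh(t/2)-t\sinh(t/2)\le1-t^2/4$, the exponential Markov inequality bounds the probability of this requirement by
$$e^{3nt^2r/2}\big(1-t^2\rho(w,v)/4\big)^n\le\exp\big(-nt^2r(j-6)/4\big).$$
Here $nt^2r=(L+o(1))m^2$. By Corollary 3, the part of the shell in $\mathcal T_m$ has prior mass at most
$$\exp\big(-m^2[\Phi(r)-L\log(j+1)-C_\varepsilon L]\big).$$
The product of these two bounds is exponentially smaller than (3) once $j\ge C_\delta$.

The number of shells does not depend on $m$. Markov's inequality now gives $\rho(W,\widehat W)\le C_\delta r$ with probability tending to one, and $\rho\le1$ always. ∎

## 7 Noisy Labels

If the test label is noisy as well, the excess risk of any classifier is $t$ times its probability of disagreeing with $f_W$. Above the threshold it is therefore $\Theta(d_w/(nt))$. Nokleby and Beirami (2021) observed that their lower bound is proportional to $t$, while the minimax upper bounds scale as $1/t$. For deep random networks, $1/t$ is the correct dependence on average.

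They also asked how much information label noise destroys. Under the hypotheses of Theorem 1(b), inequality (1), Corollary 5 and Lemma 6 give
$$I(Z^n;W)=m^2\big[\Phi\big(L/(\alpha t^2)\big)+O_\delta(L)\big].$$
Comparison with $t=1$ shows that the noise destroys $d_w\log(1/t^2)+O_\delta(d_w)$ nats, however large $\alpha$ is.

## 8 Conclusion

A wide, deep random network cannot be predicted until the training set carries about $\frac14d_wL\log_2\chi$ bits, and after that it is learned at the rate $d_w/n$. The rate-distortion comparison gives both the location of the threshold and the rate.

Our results send the width to infinity before the depth, and the learning rule is not computationally efficient. The proof uses the oddness of the activation to locate the roots of certain trees, so ReLU networks and networks with biases are not covered.

## Appendix A. Proofs for Section 4

We prove Theorem 2 in three stages. Section A.1 represents each neuron by tensors indexed by trees. Section A.2 shows that these tensors determine the distance between any two typical networks. Section A.3 compares the tensors of two networks layer by layer.

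Throughout, $L$ is fixed, and the constants in $O(\cdot)$ may depend on it. We write $x\lesssim y$ for $x\le m^{o(1)}y$. All error terms are uniform over neurons and over typical networks. Unmarked matrix norms are operator norms.

### A.1 Tree Features

Put $b=\sqrt{1-a_1^2}>0$. For a large integer $p_0$, delete the Hermite coefficients of $\phi$ above $p_0$. Rescale those with $3\le p\le p_0$ so that their squares again sum to $b^2$, and call the resulting polynomial $\phi_0$. Then $\|\phi(G)-\phi_0(G)\|_2\to0$ as $p_0\to\infty$. Below, $a_p$ denotes the coefficients of $\phi_0$. We keep $p_0$ fixed until the end of Section A.2.

A *tree* is a rooted ordered tree in which every internal node has an odd number of children, at least three. Let $\partial\tau$ be the set of leaves of $\tau$, and let
$$\mathcal H=\bigoplus_\tau(\mathbb R^m)^{\otimes\partial\tau}.$$
Write $U^\tau$ for the components of $U\in\mathcal H$. For odd $p\ge3$, regard $U^{\otimes p}$ as an element of $\mathcal H$ by joining $p$ trees at a new root. This is a version of the feature space of Daniely et al. (2016).

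The inputs form layer $0$. For an input $s$, let $H_s=N_s$ be the corresponding standard basis vector in the summand of the one-leaf tree. For $s\in l$ with $l\ge1$, define
$$U_s=\sum_{i\in l-1}w_{si}H_i,\qquad N_s=\frac1b\sum_{p\ge3}a_pU_s^{\otimes p},\qquad H_s=a_1U_s+bN_s .$$
For the output neuron we define only $U_{\rm out}$. The number of trees that occur is bounded in terms of $L$ and $p_0$.

Primes refer to a second network, which may equal the first. For hidden neurons we have the exact identity
$$\langle N_s,N'_{s'}\rangle=\nu\big(\langle U_s,U'_{s'}\rangle\big),\qquad \nu(y):=b^{-2}\sum_{p\ge3}a_p^2y^p .\tag{4}$$

Let $N$ be the list of all $N_s$. Unrolling the recursion gives
$$(H_s)_{s\in l}=B_lN,\qquad (U_s)_{s\in l+1}=M_{l+1}N,\qquad M_{l+1}=W_{l+1}B_l .$$
The block of $B_l$ on layer $i$ is zero for $i>l$. For $i\le l$ it is $\beta_{l,i}W_l\cdots W_{i+1}$, where
$$\beta_{l,0}=a_1^l,\qquad\beta_{l,i}=b\,a_1^{l-i}\quad(1\le i\le l),\qquad\sum_{i\le l}\beta_{l,i}^2=1 .$$
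Write $M_{(s)}$ for the row belonging to neuron $s$, and $(\mu_s)$ for the single row of $M_{L+1}$.

Let $\mathcal Q$ be the set of $(L+1)m\times(L+1)m$ matrices that have norm at most $2$, entries in $m^{-1}\mathbb Z$, and at most $m^{1.3}$ nonzero entries.

**Lemma 7.** *With probability tending to one, the following hold.*

- **(T1)** *$\|W_l\|\le3$ for all $l$. The matrices $B_l^\top B_l$ (for $l\le L$) and $M_{l+1}^\top M_{l+1}$ (for $l<L$) differ entrywise by $\lesssim m^{-1/2}$ from the diagonal matrix with $\beta_{l,i}^2$ on each layer $i\le l$ and zero elsewhere.*
- **(T2)** *$|\langle U_s,U_i\rangle-\mathbb I[s=i]|\lesssim m^{-1/2}$ for all non-input neurons $s,i$. The Gram matrix of $N$ differs from the identity by $\lesssim m^{-1/2}$ in norm.*
- **(T3)** *$\mu_s^2\lesssim1/m$ for all $s$, and $\sum_{s\in l}\mu_s^2=\beta_{L,l}^2+o(1)$ for all $l\le L$. Also $\sum_s\log(1/\omega_s)\le2m$.*
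- **(T4)** *For every $Q\in\mathcal Q$ and $0\le l<L$, all but $m^{0.9}$ neurons $s\in l+1$ satisfy $\big|\|M_{(s)}Q\|^2-m^{-1}\|B_lQ\|_F^2\big|\le m^{-0.1}$.*

*Proof.* Expose the layers in order. The bound on $\|W_l\|$ is standard. Apart from the condition on $\omega_s$, the other claims use tail bounds for Gaussian linear and quadratic forms. Their failure probabilities are smaller than every power of $1/m$.

A fresh $W_{l+1}$ preserves the inner product of two given bounded vectors up to an error $\lesssim m^{-1/2}$. It also maps each of them to a vector with entries $\lesssim m^{-1/2}$. Since $B_{l+1}$ consists of $a_1M_{l+1}$ and a new block $bI$, (T1) follows by induction.

Suppose (T2) holds through layer $l$. Then the Gram matrix of $(H_s)_{s\in l}$ has bounded norm, and its normalized trace is within $\lesssim m^{-1/2}$ of $1$. This gives the first part of (T2) for layer $l+1$. By (4), the off-diagonal Gram entries of $N$ are then $\lesssim m^{-3/2}$. Summing along rows gives the second part.

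The statements about $\mu$ follow from the same tail bounds. The last part of (T3) is the law of large numbers, since $\mathbb E\log^+(1/G^2)\le4/\sqrt{2\pi}<2$.

For (T4), fix $Q$ and condition on the first $l$ layers. Each row fails independently with probability at most $2\exp(-c_Lm^{0.8})$. So $m^{0.9}$ rows fail with probability at most $4^m\exp(-c_Lm^{1.7})$. A union bound finishes the proof, because $\log|\mathcal Q|=O(m^{1.3}\log m)$. ∎

For $S\subseteq\partial\tau$, let $U^\tau[S]$ be the matrix obtained by taking the modes in $S$ as rows and the other modes as columns. Call $S$ *proper* if it is neither empty nor all of $\partial\tau$. Call it a *clade* if it is $\partial\tau$, or if it consists of all the leaves under some nonempty set of children of one node.

**Lemma 8.** *With probability tending to one, for every non-input neuron $s$, tree $\tau$ and proper set $S$,*
$$\|U_s^\tau[S]\|\lesssim m^{-1/2}.$$
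*If neither $S$ nor $S^c$ is a clade, then $\|U_s^\tau[S]\|\lesssim m^{-1}$.*

*Proof.* For a family $T=(T_s)$ indexed by one layer, put
$$\lambda(T,\tau,S)=\Big\|\sum_sT_s^\tau[S]\,T_s^\tau[S]^\top\Big\|^{1/2}.$$
We prove by induction on the layer that its families $U$, $N$ and $H$ satisfy
$$\lambda(T,\tau,S)\lesssim\begin{cases}m^{1/2}&\text{if }S=\emptyset,\\ 1&\text{if }S\text{ is a clade},\\ m^{-1/2}&\text{otherwise.}\end{cases}\tag{5}$$
This holds for the inputs.

We use the following inequality of Tropp (2012). For fixed $d_1\times d_2$ matrices $A_i$ and independent standard normals $G_i$,
$$\mathbb P\Big[\Big\|\sum G_iA_i\Big\|\ge y\Big]\le(d_1+d_2)\,e^{-y^2/2v},\qquad v=\max\Big\{\Big\|\sum A_iA_i^\top\Big\|,\Big\|\sum A_i^\top A_i\Big\|\Big\}.$$
All our dimensions are polynomial in $m$. Let $H$ be the family of the previous layer. Apply the inequality to one matrix $U_s^\tau[S]$, and then to the block row formed by all of them. We obtain
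$$\|U_s^\tau[S]\|\lesssim m^{-1/2}\big(\lambda(H,\tau,S)+\lambda(H,\tau,S^c)\big),$$
$$\lambda(U,\tau,S)\lesssim\lambda(H,\tau,S)+m^{-1/2}\lambda(H,\tau,S^c).$$
The first line proves the lemma for this layer, and shows that $\|U_s^\tau[S]\|\lesssim1$ for every $S$. The second line proves (5) for $U$.

Let $\tau$ have subtrees $\tau_1,\dots,\tau_p$ at its root, and put $S_j=S\cap\partial\tau_j$. Then $N_s^\tau[S]=(a_p/b)\bigotimes_jU_s^{\tau_j}[S_j]$. Hence, for each $i$,
$$\lambda(N,\tau,S)\le\lambda(U,\tau_i,S_i)\prod_{j\ne i}\max_s\|U_s^{\tau_j}[S_j]\| .$$
This gives the first case of (5). Choosing $i$ with $S_i\ne\emptyset$ gives the second.

In the third case some $S_j$ is proper. If another $S_i$ is nonempty, we use that $i$, and the factor $j$ contributes $m^{-1/2}$. Otherwise $S=S_j$ is not a clade of $\tau_j$, and we use $i=j$. This proves (5) for $N$, and hence for $H$. ∎

### A.2 From Tree Features to Classifiers

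**Lemma 9.** *One can let $p_0\to\infty$ with $m$, and choose sets $\mathcal T_m$ with $P_W(\mathcal T_m)\to1$, so that (T1)–(T4) hold on $\mathcal T_m$ and*
$$\sup_{w,w'\in\mathcal T_m}\big|\cos(\pi\rho(w,w'))-\langle U_{\rm out},U'_{\rm out}\rangle\big|\to0 .$$

*Proof.* At first keep $p_0$ fixed, and consider networks satisfying Lemmas 7 and 8.

For a $k$-tensor $T$, let $[\![T]\!]$ be the projection of $\langle T,X^{\otimes k}\rangle$ onto the $k$th Wiener chaos. We use three standard facts (Janson, 1997):

- The Wick product satisfies $[\![T]\!]\diamond[\![T']\!]=[\![T\otimes T']\!]$.
- The ordinary product $[\![T]\!][\![T']\!]$ is the sum, over all partial matchings between the modes of $T$ and those of $T'$, of $[\![\cdot]\!]$ applied to the corresponding contraction.
- On polynomials of bounded degree, all $L^q$ norms with $2\le q<\infty$ are comparable, with constants independent of $m$.

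Let $n_\tau=\prod_vp_v!$, where $v$ ranges over the internal nodes of $\tau$ and $p_v$ is the number of children of $v$. Define
$$JU=\sum_\tau n_\tau^{-1/2}\,[\![U^\tau]\!].$$
Then $J(U^{\otimes p})=(JU)^{\diamond p}/\sqrt{p!}$.

*Step 1: covariances.* Let $U=U_s$ and $U'=U'_{s'}$ come from any two such networks. We claim that
$$\mathbb E_X[JU\cdot JU']=\langle U,U'\rangle+o(1).\tag{6}$$
The left side is the sum of the terms $(n_\tau n_{\tau'})^{-1/2}\langle U^\tau,\xi U'^{\tau'}\rangle$, over pairs of trees and bijections $\xi$ between their leaves.

For each $\tau$, exactly $n_\tau$ pairs $(\tau',\xi)$ come from isomorphisms of rooted unordered trees. The features are invariant under reordering children. These terms therefore sum to $\langle U,U'\rangle$.

For the other terms we distinguish trees by the ranks of their flattenings, as is done in phylogenetics (Eriksson, 2005). Call a split $\{S,S^c\}$ of the leaves *nodal* if $S$ is proper and $S$ or $S^c$ is a clade. Equivalently, the split is obtained by deleting an internal node and dividing the resulting branches into two groups.

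The nodal splits determine the rooted tree. To see this, say that two splits *cross* if all four intersections of their parts are nonempty. A split made by deleting an edge is nodal and crosses no nodal split. Every other nodal split has at least two branches on each side, so it crosses another split at the same node. The nodal splits thus determine the edge splits. These determine the unrooted tree, since no node has degree two (Buneman, 1971). Finally, the root is the only internal node of odd degree.

If $\xi$ is not an isomorphism, some split is therefore nodal in one tree and not in the other. Where it is nodal, the flattening has rank at most $Lm$. Indeed, for a clade made of sibling subtrees $\tau_1,\dots,\tau_j$, the column space lies in the span of the tensors $U_i^{\tau_1}\otimes\cdots\otimes U_i^{\tau_j}$, as $i$ ranges over the hidden neurons. This flattening thus has nuclear norm $O(\sqrt m)$. The other flattening has operator norm $\lesssim1/m$, by Lemma 8. Their inner product is $\lesssim m^{-1/2}$, which proves (6).

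*Step 2: Gaussian limits.* This step uses the contraction argument of Nualart and Peccati (2005) and Peccati and Tudor (2005). Let $f$ be a fixed linear combination of $JU$ and $JU'$, and let $v=\mathbb Ef^2$. The tensors defining $f$ have bounded Euclidean norm, and all their proper flattenings have norm $o(1)$. We claim that, in $L^2$,
$$f\cdot f^{\diamond p}=f^{\diamond(p+1)}+p\,v\,f^{\diamond(p-1)}+o(1).\tag{7}$$

Expand the product. The empty matchings give the first term. Matchings that pair all modes of the first factor with all modes of one other factor give the second. Every other matching is of one of three kinds:

- The first factor has both matched and unmatched modes.
- The first factor is fully matched into a proper subset of the modes of one other factor.
- The first factor is fully matched into at least two other factors.

In each case the contraction is a matrix product that contains a proper flattening. This is a flattening of the first factor in the first and third cases, and of the other factor in the second. So the contraction has Euclidean norm $o(1)$, which proves (7).

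Equation (7) is the recursion for the Hermite polynomials $\mathrm{He}_p(\cdot\,;v)$ of variance $v$. By induction and the comparison of $L^q$ norms, $f^{\diamond p}=\mathrm{He}_p(f;v)+o(1)$ in $L^2$. Since $\mathbb Ef^{\diamond p}=0$ for $p\ge1$, the moments of $f$ are asymptotically Gaussian. Hence $(JU,JU')$ is asymptotically jointly Gaussian, with covariance given by (6).

*Step 3: approximation of the network.* By (T2) and Steps 1 and 2, $JH_s=\phi_0(JU_s)+o(1)$ in $L^2$, and
$$\|\phi(JU_s)-\phi_0(JU_s)\|_2\to\zeta:=\|\phi(G)-\phi_0(G)\|_2 .$$
Let $\zeta_l^2=m^{-1}\sum_{s\in l}\|h_s-JH_s\|_2^2$, where $h_s$ is the true activation of neuron $s$. Then $\zeta_0=0$, and
$$\zeta_l\le3\|\phi'\|_\infty\,\zeta_{l-1}+\zeta+o(1).$$
Given the hidden layers, the mean of $\|F_W-JU_{\rm out}\|_2^2$ over the readout is $\zeta_L^2$.

Now let $p_0\to\infty$ so slowly that all the preceding estimates remain valid. Then $\zeta_L\to0$. By Markov's inequality, we can choose $\mathcal T_m$ on which Lemmas 7 and 8 hold and $\|F_w-JU_{\rm out}\|_2=o(1)$.

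Take any sequence of pairs from $\mathcal T_m$ along which $\langle U_{\rm out},U'_{\rm out}\rangle$ converges to some $y$. Then $(F_w,F_{w'})$ converges in law to a standard Gaussian pair with correlation $y$, so $\rho(w,w')\to\pi^{-1}\arccos y$. Every sequence of pairs has such a subsequence, which proves the lemma. ∎

### A.3 Proof of Theorem 2

Fix $w,w'\in\mathcal T_m$ with $\rho(w,w')\le r$. Let $\Pi$ be the orthogonal projection onto the span of $N'$. This span contains every $U'_{s'}$.

For hidden neurons, let $\gamma_{ss'}$ be the cosine of the angle between $U_s$ and $U'_{s'}$. Put
$$q_s=\frac{\|\Pi U_s\|^2}{\|U_s\|^2},\qquad \gamma_s=\max_{s'}|\gamma_{ss'}|,\qquad \Delta_s=q_s-\gamma_s^2\in[0,1].$$
Thus $q_s$ measures how well the second network can express neuron $s$, and $\Delta_s$ measures what is lost by using only one of its neurons. Let $\bar\Delta_l$ be the average of $\Delta_s$ over layer $l$. Let $K$ be the matrix with entries $\langle N_s,N'_{s'}\rangle$. It is block diagonal, with the identity on the inputs and the entries (4) on the hidden neurons.

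*Step 1: $K$ is nearly sparse.* By (T1) and (T2), the Gram matrix of the $U'_{s'}$ has bounded norm, so $\sum_{s'}\gamma_{ss'}^2=O(1)$. Call an entry *large* if $|\gamma_{ss'}|>m^{-0.1}$. A row has $O(m^{0.2})$ large entries. By (T2), the corresponding vectors $U'_{s'}$ have Gram matrix $I+o(1)$ in norm. Therefore
$$\sum_{s'\text{ large}}\gamma_{ss'}^2\le(1+o(1))\,q_s .\tag{8}$$

Since $|\nu(y)|\le|y|^3$ on $[-1,1]$, the other entries contribute $O(m^{-0.1})$ to the absolute row sum of $K$. Let $\theta(y)=\nu(\sqrt y)^2$. This is a power series with nonnegative coefficients, with $\theta(1)=1$ and no terms of degree below three. In particular, $\theta(y)\le\theta(q)(y/q)^2$ for $y\le q$. From (8) we obtain
$$\sum_{s'}|K_{ss'}|\le\gamma_sq_s+o(1),\qquad\sum_{s'}K_{ss'}^2\le\theta(q_s)(1-\Delta_s)+o(1).\tag{9}$$

The same argument applies to columns. The large $\gamma_{ss'}^2$ in a column sum to at most $1+o(1)$, and so do the $|K_{ss'}|$. Delete the hidden entries of $K$ that are not large, and round the others to $m^{-1}\mathbb Z$. By the Schur test, the result belongs to $\mathcal Q$ and is within $o(1)$ of $K$ in norm.

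*Step 2: a scalar recursion.* By (T2), $q_s=\|M_{(s)}K\|^2+o(1)$. We now apply (T4), which holds for all of $\mathcal Q$ at once and so allows $w'$ to depend on $w$ in any way. All but $m^{0.9}$ neurons $s\in l+1$ have $q_s=m^{-1}\|B_lK\|_F^2+o(1)$.

The columns of $K$ have bounded $\ell_1$ norm. By (T1), these neurons therefore satisfy
$$q_s=\bar q_{l+1}+o(1),\qquad \bar q_{l+1}:=\sum_{i\le l}\beta_{l,i}^2\,\frac1m\sum_{j\in i}\sum_{s'}K_{js'}^2 .\tag{10}$$
By the definition of $\beta_{l,i}$, we have $\bar q_1=1$ and
$$\bar q_{l+1}=a_1^2\bar q_l+\frac{b^2}{m}\sum_{s\in l}\sum_{s'}K_{ss'}^2 .$$
Combining this with (9) and (10) gives, for $1\le l<L$,
$$\bar q_{l+1}\le\Psi(\bar q_l)-b^2\theta(\bar q_l)\,\bar\Delta_l+o(1),\qquad\Psi(y):=a_1^2y+b^2\theta(y).\tag{11}$$

Next let $\Gamma=\langle U_{\rm out},U'_{\rm out}\rangle=\sum\mu_sK_{ss'}\mu'_{s'}$. The Cauchy–Schwarz inequality and the column bound give $\Gamma^2\le\sum_s\mu_s^2\sum_{s'}|K_{ss'}|+o(1)$. Lemma 9 gives $\Gamma\ge\cos\pi r-o(1)$. Using (9) and (T3), we find
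$$\sum_{s\text{ hidden}}\mu_s^2(1-\gamma_sq_s)\le\sin^2\pi r+o(1).$$
Put $u_l=1-\bar q_l$. By (T3), the exceptional neurons in (10) carry $o(1)$ of the total weight $\sum\mu_s^2$. Hence
$$\sum_{l=1}^L\beta_{L,l}^2u_l\le\sin^2\pi r+o(1),\qquad b^2\sum_{s\in L}w_{L+1,s}^2(1-\gamma_s)\le\sin^2\pi r+o(1).\tag{12}$$

*Step 3: solving the recursion backwards.* We claim that
$$\sum_{l=1}^{L-1}\chi^{L-l}\big(\bar\Delta_l+u_l^2\big)\le C_\varepsilon r^2+o(1).\tag{13}$$
Only finitely many bounded quantities are involved. By passing to subsequences, we may delete the $o(1)$ terms and replace $\theta$ and $\Psi$ by their uniform limits as $p_0\to\infty$. The limiting $\Psi$ is increasing, with $\Psi(1)=1$ and $\Psi(y)<y$ on $(0,1)$. It also has $\Psi'(1)=\chi$ and $\Psi''(1)<\infty$. In particular, $u_l$ is nondecreasing in $l$.

Choose $u_*\in(0,1)$, depending only on $\phi$, so small that for $u_l\le u_*$ inequality (11) gives
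$$u_{l+1}\ge\chi(1-Cu_l)\,u_l+\tfrac12b^2\bar\Delta_l\qquad\text{and}\qquad\chi(1-Cu_l)\ge\sqrt\chi .$$
Let $k\le L$ be the largest index with $u_k\le u_*$. It exists because $u_1=0$. For $l\le k$ we have $u_l\le\chi^{(l-k)/2}u_*$, and so $\prod_{l<k}(1-Cu_l)\ge c$. Iterating the recursion now yields
$$u_l\le C\chi^{l-k}u_k\quad(l\le k),\qquad\sum_{l<k}\chi^{k-l}\bar\Delta_l\le Cu_k .$$
It follows that
$$\sum_{l<k}\chi^{k-l}\big(\bar\Delta_l+u_l^2\big)\le Cu_k .\tag{14}$$

If $k=L$, then $b^2u_L\le\pi^2r^2$ by (12), and (13) follows.

If $k<L$, then $u_L>u_*$, so (12) gives $r\ge c$. By (12) and the monotonicity of $\bar q_l$, for $0\le j<L$,
$$\sin^2\pi\varepsilon\le\cos^2\pi r\le a_1^{2j}+\bar q_{L-j}.$$
On the other hand, $\bar q_{k+1+i}$ is at most the $i$th iterate of $\Psi$ at $1-u_*$, and these iterates tend to zero. Taking $j=\lfloor(L-k)/2\rfloor$ shows that $L-k\le C_\varepsilon$. Since $\bar\Delta_l+u_l^2\le2$ for every $l$, inequality (14) again gives (13).

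*Step 4: recovering the weights.* Call a hidden neuron $s$ *matched* if $\gamma_s^2>2/3$. For such a neuron, let $s^*$ attain the maximum defining $\gamma_s$. Put $\widehat U_s=\pm U'_{s^*}$ and $\widehat N_s=\pm N'_{s^*}$, with the sign of $\gamma_{ss^*}$. By the column bound of Step 1, the map $s\mapsto s^*$ is injective. For unmatched neurons put $\widehat U_s=\widehat N_s=0$, and for inputs put $\widehat N_s=N'_s$.

For $s\in l$ and $i\in l-1$, let $\beta=\beta_{l-1,l-1}\in\{1,b\}$ and define
$$\widehat w_{si}=\langle\widehat U_s,\widehat N_i\rangle/\beta .$$
This array depends only on $w'$ and on the signed partial matching. There are at most $(2Lm+1)^{Lm}$ such matchings, and their arrays form the list of $w'$.

Let $v_i$ be the vector with entries $\mathbb I[j=i]-\langle N_j,\widehat N_i\rangle$. Since $M_{(s)}$ has entry $\beta w_{si}$ at $i$,
$$\beta(w_{si}-\widehat w_{si})=M_{(s)}v_i+\langle\Pi U_s-\widehat U_s,\widehat N_i\rangle .\tag{15}$$

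We bound the first term by summing over $s$. The vector $v_i$ has bounded $\ell_1$ norm, so (T1) gives $\sum_{s\in l}(M_{(s)}v_i)^2\le\|v_i\|^2+o(1)$. For an input, $v_i=0$. For an unmatched neuron, $\|v_i\|^2=1\le9(1-\gamma_i^2)^2$. For a matched neuron, the column bound gives
$$\|v_i\|^2\le(1-\nu(\gamma_i))^2+(1-\gamma_i^2)^3+o(1)\le C(1-\gamma_i^2)^2+o(1),$$
because $\nu'(1)$ is bounded uniformly in $p_0$.

We bound the second term by summing over $i$. The nonzero $\widehat N_i$ are nearly orthonormal, so
$$\sum_{i\in l-1}\langle\Pi U_s-\widehat U_s,\widehat N_i\rangle^2\le\|\Pi U_s-\widehat U_s\|^2+o(1)\le\Delta_s+9(1-\gamma_s^2)^2+o(1).\tag{16}$$
Here we used that $\|\Pi U_s-\widehat U_s\|^2=q_s-2\gamma_s+1+o(1)$ when $s$ is matched.

Outside the exceptional set in (10), we have $1-\gamma_s^2=u_l+\Delta_s+o(1)$ for $s\in l$. Hence $(1-\gamma_s^2)^2\le2u_l^2+2\Delta_s+o(1)$. With $u_0=\bar\Delta_0=0$, identity (15) gives, for $l<L$,
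$$\frac1m\sum_{s\in l}\|w_s-\widehat w_s\|^2\le C\big(\bar\Delta_l+u_l^2+\bar\Delta_{l-1}+u_{l-1}^2\big)+o(1).$$

For $l=L$, we bound the right side of (16) by $20(1-\gamma_s)+o(1)$ and use $\omega_s/m\le w_{L+1,s}^2$. The second inequality in (12) then gives
$$\frac1m\sum_{s\in L}\omega_s\|w_s-\widehat w_s\|^2\le C\big(r^2+\bar\Delta_{L-1}+u_{L-1}^2\big)+o(1).$$

Multiply the bound for layer $l$ by $\chi^{L-l}$, sum over $l$, and apply (13). Since $L$ and $r$ are fixed, the error terms total at most $r^2$ for large $m$. This proves (2). ∎
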